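# A short proof of bootstrap validity for simultaneous confidence intervals for a high-dimensional precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Zheng stated that the multiplier bootstrap gives asymptotically exact simultaneous confidence intervals for a sparse precision matrix with sub-Gaussian data. We give a short, self-contained proof. Gaussian approximation, Gaussian comparison and anti-concentration are replaced by two calculations with one smooth maximum. The statement as printed is false, because it omits two conditions that its original proof uses. We show by counterexamples that neither can be dropped, and we prove the full conclusion with both restored. Under the printed assumptions alone, we prove the conclusion up to a vanishing shift of the critical value.

**Keywords** precision matrix; multiplier bootstrap; simultaneous inference; nodewise Lasso; Lindeberg method; anti-concentration

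The precision matrix describes the partial correlations of a random vector, and one often wants intervals that cover many of its entries at once. Janková and van de Geer [1] treated single entries by de-biasing the nodewise Lasso. Bootstrap calibration of maxima was developed for linear models in Ref. [2] and for precision matrices in Ref. [3]. Wang, Li and Zheng [4] applied it to the estimator of Ref. [1], and to every estimator with the same rates. Their Theorem 2.1 and its extensions, Theorems 2.2 and 2.3, are the subject of this paper.

The proof in Ref. [4] imports its hard parts. These are the Lasso theory of Ref. [1] and three theorems from Refs. [5-6]: a Gaussian approximation, proved by interpolation and truncation, a Gaussian comparison, and an anti-concentration bound. Refs. [7-8] now give sharp rates of Gaussian approximation, by much longer arguments. We use none of these results.

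Our simplification has three parts. First, Jensen's inequality bounds the Taylor remainder in Lindeberg's method by moments of *pairs* of coordinates. The summands therefore need no truncation, and their largest coordinate never enters. The same calculation also compares two Gaussian laws. Second, anti-concentration follows from one integration by parts with the same smooth maximum, without a limiting argument. Third, one moment bound controls the Lasso, the bias and the bootstrap covariance.

Several of the ideas are known. Lindeberg's method with a smooth maximum appears in Chatterjee [9], and Deng and Zhang [10] apply it to the bootstrap with unequal moments. Our inequality (9) replaces the stability bound on bounded regions used in Ref. [5]. The closest work on anti-concentration is Chernozhukov and Koike [11, Theorem 1], who perform the same integration by parts. They discard the Hessian term, deal with ties and then take two limits. We keep that term, which removes those steps. The de-biasing identity is from Ref. [1], and the Lasso argument is the standard one [12].

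**Notations.** For a matrix $A$, $A_j$ is its $j$th column, $\|A\|_1=\max_j\|A_j\|_1$ and $\|A\|_{\max}=\max_{j,k}|A_{jk}|$. For $v\in\mathbb R^n$, put $\|v\|_{n,q}=(n^{-1}\sum_i|v_i|^q)^{1/q}$. Products and functions of vectors are taken coordinatewise. Throughout, $p\ge2$ and $\lambda=\sqrt{\log p/n}$. The constant $C$ may change from line to line.

## 1 Methodology

### 1.1 Model setting

The rows $X_{(i)}$ of the $n\times p$ matrix $X$ are independent and centered, with common covariance $\Sigma=\Theta^{-1}$. They need not be identically distributed. For fixed constants $K$ and $1\le L\le C_*$, we assume
$$\sup_{\|a\|_2\le1}\mathbb E\exp(|a^TX_{(i)}|^2/K^2)\le2, \tag{1}$$
and that $\Theta$ belongs to
$$\mathcal M(s)=\{\Theta:\ L^{-1}\le\lambda_{\min}(\Theta)\le\lambda_{\max}(\Theta)\le L,\ \max_j\|\Theta_j\|_0\le s,\ \|\Theta\|_1\le C_*\}.$$

### 1.2 De-biased nodewise Lasso

Let $\hat\Sigma=X^TX/n$. For each $j$, let $\hat\Gamma_j$ minimize $v^T\hat\Sigma v+2\lambda_j\sum_{k\ne j}|v_k|$ subject to $v_j=1$, and put
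$$\hat\tau_j^2=\hat\Gamma_j^T\hat\Sigma\hat\Gamma_j+\lambda_j\sum_{k\ne j}|(\hat\Gamma_j)_k|,\qquad \hat\Theta_j=\hat\Gamma_j/\hat\tau_j^2 .$$
The tuning rule $\lambda_j\asymp\lambda$ has its usual meaning: $A_0\lambda\le\lambda_j\le A_1\lambda$, with $A_0$ large enough in terms of $K$ and $L$. It suffices that $A_0\ge2LC_0$, with $C_0$ from Lemma A.3. The de-biased estimator is
$$\check\Theta=\hat\Theta-\hat\Theta^T(\hat\Sigma\hat\Theta-I).$$

### 1.3 Simultaneous confidence intervals

Let $E\subseteq[p]\times[p]$ be nonempty, and let $e_1,\dots,e_n$ be independent $N(0,1)$ variables, independent of $X$. Write $\mathbb P_e$ and $\mathbb E_e$ for probability and expectation given $X$. With $\hat Z_{ijk}=\hat\Theta_j^TX_{(i)}X_{(i)}^T\hat\Theta_k-\hat\Theta_{jk}$, define
$$T_E=\sqrt n\max_{(j,k)\in E}|\check\Theta_{jk}-\Theta_{jk}|,\qquad W_E=\max_{(j,k)\in E}\Big|\frac1{\sqrt n}\sum_i\hat Z_{ijk}e_i\Big|,$$
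$$c_{1-\alpha,E}=\inf\{t:\mathbb P_e(W_E\le t)\ge1-\alpha\}.$$
The intervals are $\check\Theta_{jk}\pm c_{1-\alpha,E}/\sqrt n$. The square in $\hat\Gamma_j/\hat\tau_j^2$ and the direction of the last inequality correct misprints in Ref. [4].

### 1.4 General initial estimators

An arbitrary estimator $\hat\Theta$ satisfies condition (H) if, uniformly over the model,
$$\|\hat\Theta-\Theta\|_1=O_p(s\lambda),\qquad\|\hat\Sigma\hat\Theta-I\|_{\max}=O_p(\lambda). \tag{H}$$
Event $H$ of Ref. [4] also requires $\|\hat\Theta-\Theta\|_{\max}=O_p(\lambda)$, which we do not need.

## 2 Theoretical properties

Put $Z_{ijk}=\Theta_j^TX_{(i)}X_{(i)}^T\Theta_k-\Theta_{jk}$ and $\sigma_{jk}^2=n^{-1}\sum_i\mathbb EZ_{ijk}^2$. We use four conditions.

(A1) $s\log p/\sqrt n\to0$.

(A2) $\log^7(pn)/n\to0$.

(A3) $\min_{(j,k)\in E}\sigma_{jk}\ge\sigma$ for a fixed $\sigma>0$.

(A4) $s\log p\,\sqrt{\log(3|E|)}/\sqrt n\to0$.

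Ref. [4] lists (A1) and a stronger form of (A2). Its proof also uses the other two conditions. Its Lemma A.1 asserts (A3), and its Section A.2 needs the bias times $\sqrt{\log|E|}$ to vanish, which is (A4). This requirement on the bias is standard [13, Lemma 3.1]. For Gaussian data (A3) is automatic, since $\sigma_{jk}^2=\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2$. For bounded $|E|$, (A4) is the same as (A1).

Under (A1) and (A2),
$$\rho_n:=\frac{s\log p}{\sqrt n}+\Big(\frac{\log^4p}{n}\Big)^{1/6}\to0 .$$

**Theorem 2.1** Assume (A1) and (A2). Let $\hat\Theta$ be the nodewise Lasso, or any estimator satisfying (H).

(i) Under (A3) and (A4), uniformly over the model,
$$\sup_{\alpha\in(0,1)}\big|\mathbb P(T_E\le c_{1-\alpha,E})-(1-\alpha)\big|\to0 .$$

(ii) Without (A3) and (A4), if $\eta_n/\rho_n\to\infty$, then uniformly over the model, $E$ and $\alpha$,
$$\mathbb P(T_E<c_{1-\alpha,E}-\eta_n)-o(1)\ \le\ 1-\alpha\ \le\ \mathbb P(T_E\le c_{1-\alpha,E}+\eta_n)+o(1).$$

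Part (i) is the conclusion of Theorems 2.1, 2.2 and 2.3(B) of Ref. [4]. Part (ii) uses only the assumptions printed there, and allows $\eta_n\to0$. The individual intervals of their Theorem 2.3(A) follow from the same estimates.

**Theorem 2.2** In the setting of Theorem 2.1, suppose $\sigma_{jk}\ge\sigma$. Put $\hat\sigma_{jk}^2=n^{-1}\sum_i(\hat\Theta_j^TX_{(i)}X_{(i)}^T\hat\Theta_k)^2-\hat\Theta_{jk}^2$. Then, uniformly over the model, $\hat\sigma_{jk}^2-\sigma_{jk}^2=o_p(1)$ and
$$\sup_z\big|\mathbb P\big(\sqrt n(\check\Theta_{jk}-\Theta_{jk})/\hat\sigma_{jk}\le z\big)-\Phi(z)\big|\to0 .$$

## 3 Counterexamples

This section shows that (A3) and (A4) cannot be removed from Theorem 2.1(i). It is not used in the proofs. Both examples use the nodewise Lasso with $K=L=C_*=2$, and both satisfy all of event $H$ of Ref. [4].

In both, $\Sigma$ has unit diagonal and off-diagonal entries in $[0,\lambda]$. By Lemma A.3, with probability tending to one, $|\hat\Sigma_{jk}|\le(C_0+1)\lambda\le\lambda_j$ for all $k\ne j$. Every nodewise regression then returns zero, so
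$$\hat\Theta=\operatorname{diag}(1/\hat\Sigma_{jj}),\qquad\check\Theta_{jj}=1/\hat\Sigma_{jj}. \tag{2}$$

### 3.1 Example 1: degenerate variance

Let $X$ consist of independent uniform signs, with $p=n$, $s=1$ and $E=\{(1,1)\}$. Then (A1), (A2) and (A4) hold. Since $\hat\Sigma_{11}=1$, (2) gives $T_E=0$. The coverage therefore tends to $1$ for every $\alpha$.

### 3.2 Example 2: block structure

Here many small coefficients escape the Lasso together, a mechanism familiar in regression [14]. Fix $\kappa>0$, and take $p=n^2$ and $s\sim\kappa\sqrt n/(\log p\sqrt{\log n})$. The rows are Gaussian. The matrix $\Sigma$ is block diagonal, with $n$ blocks $(1-\lambda)I_s+\lambda\mathbf 1\mathbf 1^T$ followed by an identity block. Let $E$ contain one diagonal entry from each of the $n$ blocks.

Since $\|\Sigma-I\|_1\le s\lambda\to0$, the model assumptions and (A1)-(A3) hold for large $n$. The quantity in (A4) tends to $\kappa$. We claim that
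$$\mathbb P(T_E\le c_{1-\alpha,E})\to(1-\alpha)^{\cosh\kappa}<1-\alpha. \tag{3}$$
Thus (A4) cannot even be relaxed from $o(1)$ to $O(1)$.

Inverting a block gives, for $(j,j)\in E$,
$$b:=\sqrt n(\Theta_{jj}-1)=\frac{\sqrt n\,(s-1)\lambda^2}{(1-\lambda)(1+(s-1)\lambda)}\sim\frac{\kappa}{\sqrt{\log n}}.$$
The corresponding variables $N_j=\sqrt n(\hat\Sigma_{jj}-1)$ are independent copies of $(\chi_n^2-n)/\sqrt n$. By (2),
$$T_E=\max_{(j,j)\in E}|N_j+b|+O_p(\log p/\sqrt n).$$
Let $z_n=\Phi^{-1}(1-1/n)\sim\sqrt{2\log n}$ and $t_n(x)=\sqrt2(z_n+x/z_n)$. Mills' ratio gives $n\{1-\Phi(z_n+x/z_n)\}\to e^{-x}$. Cramér's theorem [15, XVI.7] gives $\mathbb P(\pm N_j>\sqrt2y)\sim1-\Phi(y)$ for $0\le y=o(n^{1/6})$. As $bz_n/\sqrt2\to\kappa$,
$$\mathbb P(T_E\le t_n(x))\to\exp(-e^{-x+\kappa}-e^{-x-\kappa}). \tag{4}$$

Given $X$, the Gaussian vector defining $W_E$ has, by (2) and Lemma A.3, covariances
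$$\frac{n^{-1}\sum_iX_{ij}^2X_{ik}^2-\hat\Sigma_{jj}\hat\Sigma_{kk}}{\hat\Sigma_{jj}^2\hat\Sigma_{kk}^2}=2\cdot1\{j=k\}+O_p(\lambda),$$
uniformly over its coordinates. Compare it with $N(0,2I_n)$ by Lemma A.1, taking $\delta=1/\log n=o(1/z_n)$. This gives $\mathbb P_e(W_E\le t_n(x))\to\exp(-2e^{-x})$ in probability. Hence $c_{1-\alpha,E}=t_n(x_\alpha+o_p(1))$, where $\exp(-2e^{-x_\alpha})=1-\alpha$. Now (3) follows from (4).

## 4 Discussions

The bootstrap theorem of Ref. [4], once its two missing conditions are restored, needs no general high-dimensional limit theory. Lemmas A.1 and A.2 suffice, and both allow singular covariance matrices. They apply to other statistics with sub-exponential linear parts as well. Lemma A.1 does not give the sharp rates of Refs. [7-8], but it covers the whole range $\log^7(pn)=o(n)$.

## References

[1] Janková J, van de Geer S. Honest confidence regions and optimality in high-dimensional precision matrix estimation. Test, 2017, 26: 143-162.

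[2] Zhang X, Cheng G. Simultaneous inference for high-dimensional linear models. J Amer Statist Assoc, 2017, 112: 757-768.

[3] Chang J, Qiu Y, Yao Q, Zou T. Confidence regions for entries of a large precision matrix. arXiv:1603.06663.

[4] Wang Y, Li Y, Zheng Z M. A unified theory of confidence intervals for high-dimensional precision matrix. Journal of University of Chinese Academy of Sciences, 2021, 38(2): 171-180.

[5] Chernozhukov V, Chetverikov D, Kato K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann Statist, 2013, 41: 2786-2819.

[6] Chernozhukov V, Chetverikov D, Kato K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab Theory Related Fields, 2015, 162: 47-70.

[7] Chernozhukov V, Chetverikov D, Kato K, Koike Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

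[8] He H, Cheng G. The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

[9] Chatterjee S. A simple invariance theorem. arXiv:math/0508213.

[10] Deng H, Zhang C H. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. arXiv:1705.09528.

[11] Chernozhukov V, Koike Y. Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

[12] Bühlmann P, van de Geer S. Statistics for High-Dimensional Data. Springer, 2011, Chapter 6.

[13] Chernozhukov V, Chetverikov D, Kato K, Koike Y. High-dimensional data bootstrap. arXiv:2205.09691.

[14] Zhu Y, Bradic J. Breaking the curse of dimensionality in regression. arXiv:1708.00430.

[15] Feller W. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, 1971.

## Appendix

### A.1 Preliminaries

The proof of Theorem 2.1 uses three textbook facts.

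* *Bernstein's inequality.* If $\xi_1,\dots,\xi_n$ are independent and centered, with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le v$, then $\mathbb P(|n^{-1}\sum_i\xi_i|>t)\le2\exp\{-nt^2/(2v+2bt/3)\}$.
* *Gaussian integration by parts.* If $Y\sim N(0,V)$ and $g$ is smooth and bounded with bounded gradient, then $\mathbb E\,Y_ag(Y)=\sum_bV_{ab}\,\mathbb E\,\partial_bg(Y)$.
* *Gaussian maximal inequality.* If $Y\sim N(0,V)$ in $\mathbb R^d$, then $\mathbb E\|Y\|_\infty\le\{2\log(2d)\max_aV_{aa}\}^{1/2}$.

### A.2 Proof of Theorem 2.1

By Lemma A.4 we may assume (H). For uniformity, it suffices to argue along an arbitrary sequence of admissible distributions and sets $E$.

Let $\ell=\log(3|E|)\le4\log p$. We choose $\delta=\delta_n\le1$ with $\delta/\rho_n\to\infty$. For (ii), take $\delta=\min(1,\eta_n/6)$. For (i), require also $\delta\sqrt\ell\to0$. This is possible because (A2) and (A4) give $\rho_n\sqrt\ell\to0$.

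For variables $A,A'$ with distribution functions $G,G'$, write $A\approx_\eta A'$ if
$$G(t)\le G'(t+\eta)+o_p(1)\quad\text{and}\quad G'(t)\le G(t+\eta)+o_p(1),\quad\text{uniformly in }t.$$
For bootstrap variables we use the distribution function given $X$. Shifts add along a chain of such relations. Put $Z_i=(Z_{ijk})_{(j,k)\in E}$ and
$$T_0=\Big\|\frac1{\sqrt n}\sum_iZ_i\Big\|_\infty,\quad W_0=\Big\|\frac1{\sqrt n}\sum_iZ_ie_i\Big\|_\infty,\quad\tilde V=\frac1n\sum_iZ_iZ_i^T,\quad V=\mathbb E\tilde V.$$
With $Y\sim N(0,V)$, the first two steps prove
$$T_E\approx_\delta T_0\approx_{2\delta}\|Y\|_\infty\approx_{2\delta}W_0\approx_\delta W_E. \tag{5}$$

**Step 1: the outer links.** With $D=\hat\Theta-\Theta$,
$$\check\Theta-\Theta=-(\Theta\hat\Sigma\Theta-\Theta)-(\Theta\hat\Sigma-I)D-D^T(\hat\Sigma\hat\Theta-I). \tag{6}$$
The first term has entries $-n^{-1}\sum_iZ_{ijk}$. By (H) and Lemma A.3, the other two have maximum norm $O_p(s\lambda^2)$. Thus $|T_E-T_0|=O_p(\rho_n)=o_p(\delta)$, which is the first link.

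Let $U=X\Theta$ and $\hat U=X\hat\Theta$. By Lemma A.3, $\max_j\|X_j\|_{n,4}$ and $\max_j\|U_j\|_{n,4}$ are $O_p(1)$. The triangle inequality gives
$$\max_j\|\hat U_j-U_j\|_{n,4}\le\|D\|_1\max_m\|X_m\|_{n,4}=O_p(s\lambda).$$
Write $\hat U_j\hat U_k-U_jU_k=(\hat U_j-U_j)\hat U_k+U_j(\hat U_k-U_k)$. As $s\lambda\to0$, Hölder's inequality yields
$$\max_{j,k}\|\hat U_j\hat U_k-U_jU_k\|_{n,2}=O_p(s\lambda). \tag{7}$$
Now $\hat Z_{ijk}-Z_{ijk}=\hat U_{ij}\hat U_{ik}-U_{ij}U_{ik}-D_{jk}$. The Gaussian maximal inequality therefore gives $\mathbb E_e|W_E-W_0|=O_p(s\lambda\sqrt\ell)=o_p(\delta)$. The last link follows by Markov's inequality.

**Step 2: the inner links.** By (1) and $2|U_{ij}U_{ik}|\le U_{ij}^2+U_{ik}^2$, we have $\mathbb Ee^{|Z_{ijk}|/B}\le2$ for a constant $B$. Centered Gaussian variables of bounded variance satisfy such a bound too. Apply Lemma A.1, in both directions, to two pairs of sequences.

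* Compare $Z_i$ with $N(0,\operatorname{Cov}Z_i)$. Here $\nu=0$.
* With $X$ fixed, compare $n$ independent copies of $N(0,V)$ with $n$ independent copies of $N(0,\tilde V)$. Here $\nu=\|\tilde V-V\|_{\max}=O_p(\lambda)$ by Lemma A.3. In particular, $\tilde V$ has bounded entries with probability tending to one.

In both cases the error is $O_p(\log^2p/(\delta^3\sqrt n))=O_p((\rho_n/\delta)^3)=o_p(1)$. This proves (5).

**Step 3: coverage.** Write $T=T_E$, $c=c_{1-\alpha,E}$ and $F(t)=\mathbb P(T\le t)$. By definition, $\mathbb P_e(W_E<c)\le1-\alpha\le\mathbb P_e(W_E\le c)$. So by (5) there are numbers $\epsilon=\epsilon_n\to0$ such that, with probability at least $1-\epsilon$, for all $\alpha$,
$$F(c+6\delta)\ge1-\alpha-\epsilon,\qquad F(t)\le1-\alpha+\epsilon\quad\text{for }t<c-6\delta. \tag{8}$$
On this event, $T>c+6\delta$ implies $1-F(T-)\le\alpha+\epsilon$, and $T<c-6\delta$ implies $F(T)\le1-\alpha+\epsilon$. Every real random variable satisfies $\mathbb P(F(T)\le u)\le u$ and $\mathbb P(1-F(T-)\le u)\le u$ for $u\ge0$. Hence
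$$\mathbb P(T>c+6\delta)\le\alpha+2\epsilon,\qquad\mathbb P(T<c-6\delta)\le1-\alpha+2\epsilon,$$
which proves (ii).

For (i), the relation $T\approx_{3\delta}\|Y\|_\infty$, (A3), Lemma A.2 and the Gaussian maximal inequality give
$$\omega:=\sup_t\{F(t+7\delta)-F(t)\}\le C\delta\sqrt\ell+o(1)\to0 .$$
Then (8) implies $|F(c)-(1-\alpha)|\le\epsilon+\omega$. The same argument, applied to the events $T>c$ and $T\le c$, gives $|\mathbb P(T\le c)-(1-\alpha)|\le2\epsilon+\omega$ for every $\alpha$. ∎

### A.3 Proof of Theorem 2.2

By (6), $\sqrt n(\check\Theta_{jk}-\Theta_{jk})=-n^{-1/2}\sum_iZ_{ijk}+o_p(1)$. By (7), (H) and Lemma A.3,
$$\hat\sigma_{jk}^2=\|\hat U_j\hat U_k\|_{n,2}^2-\hat\Theta_{jk}^2=\sigma_{jk}^2+O_p(s\lambda).$$
The $Z_{ijk}$ have bounded third absolute moments. Lyapunov's central limit theorem and Slutsky's lemma give the conclusion along every admissible sequence of distributions, and hence uniformly. ∎

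### A.4 Lemmas and their proofs

The first two lemmas use the same smooth maximum. Given $d\ge1$ and $\delta>0$, set $\ell=\log(3d)\ge1$ and $\beta=\ell/\delta$. For $x,w\in\mathbb R^{2d}$, define
$$M(x)=\frac1\beta\log\sum_ae^{\beta x_a},\qquad\pi_a(x)=\frac{e^{\beta x_a}}{\sum_be^{\beta x_b}},\qquad\langle w\rangle_x=\sum_a\pi_a(x)w_a .$$
Then $\max_ax_a\le M(x)\le\max_ax_a+\delta$. Differentiation gives
$$\nabla M=\pi,\qquad\nabla^2M=\beta(\operatorname{diag}\pi-\pi\pi^T),\qquad\partial_v^kM=\beta^{k-1}\big\langle(v-\langle v\rangle_x)^k\big\rangle_x\quad(k=2,3),$$
where $\partial_v$ is the derivative in direction $v$. In both proofs we replace each random vector $y\in\mathbb R^d$ by $(y,-y)\in\mathbb R^{2d}$, so that $\|y\|_\infty$ becomes its largest coordinate.

**Lemma A.1** (Comparison) Let $(\xi_i)_{i\le n}$ and $(\zeta_i)_{i\le n}$ each be a sequence of independent centered vectors in $\mathbb R^d$. Suppose that, for all $i$ and $a$,
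$$\mathbb Ee^{|\xi_{ia}|/B}\le2,\qquad\mathbb Ee^{|\zeta_{ia}|/B}\le2,\qquad\|\operatorname{Cov}\xi_i-\operatorname{Cov}\zeta_i\|_{\max}\le\nu.$$
Then for $0<\delta\le1$ and all $t$,
$$\mathbb P\Big(\Big\|\frac{\sum_i\xi_i}{\sqrt n}\Big\|_\infty\le t\Big)\le\mathbb P\Big(\Big\|\frac{\sum_i\zeta_i}{\sqrt n}\Big\|_\infty\le t+2\delta\Big)+C_B\Big(\frac{\nu\ell}{\delta^2}+\frac{\ell^2}{\delta^3\sqrt n}\Big).$$

**Proof** We may assume $\beta/\sqrt n\le1/(3B)$, since otherwise $\ell^2/(\delta^3\sqrt n)>1/(3B)$ and the claim is trivial. Fix a smooth $h:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $f(x)=h((M(x)-t)/\delta)$, so that
$$1\{\max_ax_a\le t\}\le f(x)\le1\{\max_ax_a\le t+2\delta\}.$$
The chain rule and Hölder's inequality for $\langle\cdot\rangle_x$ give
$$\sum_{a,b}|\partial_a\partial_bf(x)|\le C\ell/\delta^2,\qquad|\partial_v^3f(x)|\le C(\ell^2/\delta^3)\langle|v|^3\rangle_x .$$
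Jensen's inequality gives $1/\langle e^w\rangle_x\le\langle e^{-w}\rangle_x$. Hence, for every $v$ and $0\le u\le1$,
$$\langle|v|^3\rangle_{x+uv}=\frac{\langle|v|^3e^{\beta uv}\rangle_x}{\langle e^{\beta uv}\rangle_x}\le\sum_{a,b}\pi_a(x)\pi_b(x)\,|v_a|^3e^{\beta|v_a|}e^{\beta|v_b|}. \tag{9}$$
If $v$ is $\xi_i/\sqrt n$ or $\zeta_i/\sqrt n$, Hölder's inequality gives
$$\mathbb E\,|v_a|^3e^{\beta|v_a|}e^{\beta|v_b|}\le2^{2/3}(\mathbb E|v_a|^9)^{1/3}\le C_Bn^{-3/2}.$$
The weights $\pi_a(x)\pi_b(x)$ sum to one. So for fixed $x$, the second-order Taylor expansion of $f(x+v)$ about $x$ has expected absolute remainder at most $C_B\ell^2\delta^{-3}n^{-3/2}$. Its linear term has mean zero. Therefore
$$\big|\mathbb Ef(x+\xi_i/\sqrt n)-\mathbb Ef(x+\zeta_i/\sqrt n)\big|\le\frac{C_B}n\Big(\frac{\nu\ell}{\delta^2}+\frac{\ell^2}{\delta^3\sqrt n}\Big).$$
Take the two sequences independent of each other. Apply this bound conditionally on $x=n^{-1/2}(\sum_{m<i}\xi_m+\sum_{m>i}\zeta_m)$, and sum over $i$. ∎

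**Lemma A.2** (Anti-concentration) Let $Y$ be a centered Gaussian vector in $\mathbb R^d$ whose coordinates have variance at least $\sigma^2>0$. For all $t$ and $\delta>0$,
$$\mathbb P\big(\big|\|Y\|_\infty-t\big|\le\delta\big)\le25\,\delta\,\mathbb E\|Y\|_\infty/\sigma^2 .$$

**Proof** Let $V$ be the covariance of the doubled vector. Put $\psi(m)=3+\arctan((m-t)/\delta)$, so that $1\le\psi\le5$ and $0<\psi'\le1/\delta\le\beta\psi$. Evaluate $M$ and $\pi$ at $Y$, and set $q=\pi^TV\pi$ and $r=\sum_a\pi_aV_{aa}$. Then $r\ge\sigma^2$, and $r\ge q$ because $2V_{ab}\le V_{aa}+V_{bb}$. Integration by parts gives
$$5\,\mathbb E\|Y\|_\infty\ge\mathbb E\sum_aY_a\,\psi(M)\pi_a=\mathbb E\big[\psi'(M)q+\beta\psi(M)(r-q)\big]\ge\mathbb E[\psi'(M)r]\ge\sigma^2\,\mathbb E\psi'(M).$$
On the event in question, $|M-t|\le2\delta$, so $\psi'(M)\ge1/(5\delta)$. ∎

**Lemma A.3** (Empirical moments) Assume (A2), and let $U=X\Theta$. Let $R_n$ be the maximum of $|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)|$ over all products $\xi$ of two or four columns of $(X,U)$, with repetition allowed. Then $R_n=O_p(\lambda)$. If $p\to\infty$, then $\mathbb P(R_n\le C_0\lambda)\to1$ for a constant $C_0=C_0(K,L)\ge1$. Moreover,
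$$\|\hat\Sigma-\Sigma\|_{\max}\le R_n,\qquad\|\hat\Sigma\Theta-I\|_{\max}\le R_n,\qquad\|\tilde V-V\|_{\max}\le(1+2L)R_n .$$

**Proof** There are at most $32p^4$ products. By (1), each entry $y$ of $(X,U)$ satisfies $\mathbb E\exp(y^2/(KL)^2)\le2$. Hence $\mathbb E\xi_i^2\le v$ for a constant $v=v(K,L)$, and for $\lambda\le1$,
$$\mathbb P(|\xi_i|>1/\lambda)\le8\exp\{-\lambda^{-1/2}/(KL)^2\}.$$
By (A2), $\lambda^{-1/2}/\log(pn)\to\infty$. So with probability tending to one, $\xi_i$ equals $\xi_i'=\xi_i1\{|\xi_i|\le1/\lambda\}$ for every $i$ and every product. Also $|\mathbb E\xi_i-\mathbb E\xi_i'|\le v\lambda$. Bernstein's inequality for the centered $\xi_i'$ gives, for $x>0$,
$$\mathbb P(R_n>(x+v)\lambda)\le64\,p^{\,4-x^2/(2v+4x/3)}+o(1).$$
Taking $x$ large proves both claims about $R_n$. The three matrix bounds follow by writing out the entries and using $|\Theta_{jk}|\le L$. ∎

**Lemma A.4** (Nodewise Lasso) Under (A1) and (A2), the nodewise Lasso satisfies (H).

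**Proof** Suppose first that $p\to\infty$, and work on the event $R_n\le C_0\lambda$. All bounds below are uniform in $j$. Let $\Gamma=\Theta_j/\Theta_{jj}$, let $S$ be its support, and put $u=\hat\Gamma_j-\Gamma$, so that $u_j=0$. Then $\hat\Sigma\Gamma=I_j/\Theta_{jj}+w$ with $\|w\|_\infty\le LR_n\le\lambda_j/2$.

The optimality conditions say that $(\hat\Sigma\hat\Gamma_j)_k=-\lambda_jg_k$ for $k\ne j$, where $|g_k|\le1$ and $g_k(\hat\Gamma_j)_k=|(\hat\Gamma_j)_k|$. Therefore
$$0\le u^T\hat\Sigma u=-\sum_{k\ne j}u_k(\lambda_jg_k+w_k)\le\tfrac32\lambda_j\|u_S\|_1-\tfrac12\lambda_j\|u_{S^c}\|_1 .$$
It follows that $\|u\|_1\le4\|u_S\|_1\le4\sqrt s\|u\|_2$, and so
$$\frac{\|u\|_1^2}{16sL}\le u^T\Sigma u\le\tfrac32\lambda_j\|u\|_1+R_n\|u\|_1^2 .$$
Since $sR_n\to0$, this gives $\|u\|_1\le Cs\lambda$.

The optimality conditions also give
$$\hat\tau_j^2=(\hat\Sigma\hat\Gamma_j)_j=1/\Theta_{jj}+w_j+(\hat\Sigma u)_j=1/\Theta_{jj}+O(s\lambda).$$
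As $\|\Gamma\|_1\le LC_*$, we conclude that
$$\|\hat\Theta_j-\Theta_j\|_1\le\frac{\|u\|_1}{\hat\tau_j^2}+\|\Gamma\|_1\,|\hat\tau_j^{-2}-\Theta_{jj}|\le Cs\lambda,\qquad\|\hat\Sigma\hat\Theta_j-I_j\|_\infty\le\frac{\lambda_j}{\hat\tau_j^2}\le C\lambda .$$

By passing to subsequences, only the case of bounded $p$ remains. There we use $\|u\|_1^2\le p\|u\|_2^2$ and $u^T\hat\Sigma u\le(\lambda_j+LR_n)\|u\|_1$. The same calculation gives $\|u\|_1=O_p(\lambda)$, and then (H). ∎
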